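# The Exponential Price of Weight Tying: The Optimal In-context Learning Rate of Linear Looped Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A looped Transformer applies the same layer many times, and its in-context learning is usually explained by identifying each loop with a gradient step. For least squares with condition number $\kappa$, this gives error $\epsilon$ after $O(\kappa\log(1/\epsilon))$ loops. We determine the optimal number of loops for the standard linear looped Transformer with unrestricted weight matrices. For $e^{-\kappa}\le\epsilon<1/2$, it is $\Theta(\sqrt{\kappa\log(1/\epsilon)})$. In odd feature dimension we also find the leading constant. Thus one repeated layer, with no momentum and no step-size schedule, needs fewer iterations than Chebyshev's method. It still needs exponentially more depth than the same architecture with untied layers, for which $O(\log\kappa+\log\log(1/\epsilon))$ layers suffice. We further show that the optimal rate forces exponentially large intermediate errors. Finally, a rotation-equivariant block of $m$ layers looped $T$ times can handle condition numbers up to $T^2e^{\Theta(m)}$ and no larger, so $T$ loops are worth only $\Theta(\log T)$ additional layers.

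## 1 INTRODUCTION

Transformers can solve a new task from a few examples in the prompt, with no change to their weights. Linear regression is the standard test case for this ability, known as in-context learning [GTLV22]. One linear attention layer can take a gradient step on the examples [vONR+23, ACDS23], so repeating the layer gives gradient descent.

Gatmiry et al. [GSR+24a] analyzed such linear looped Transformers, assuming a number of examples exponential in the number $T$ of loops. Chen et al. [CLL+25] gave a construction that needs no such assumption. Its error is $\exp(-T/(2\kappa))$, so the examples matter only through the condition number $\kappa$.

Both works use weights or masks under which the layer runs gradient descent. The architecture allows much more. With general weights, the output after $T$ loops is a polynomial of degree up to $3^T$ in the prompt. Untied layers exploit this to solve the task in depth $O(\log\kappa)$ [VOSG24]. For tied but otherwise unrestricted weights, the best lower bound we know is $\Omega(\log\kappa)$ [GSR+24b], exponentially far from the gradient descent bound. We therefore ask:

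> *How fast can one linear attention layer learn in context when it is looped? Is it limited to gradient descent, or can loops replace depth?*

The true rate lies strictly between these two possibilities.

**Theorem 1.1** (Main result; informal version of Theorem 4.3 and Corollary 4.4). *Let $e^{-\kappa}\le\epsilon<1/2$. A linear looped Transformer with arbitrary weights needs $\Omega(\sqrt{\kappa\log(1/\epsilon)})$ loops to solve all least squares prompts of condition number $\kappa$ to relative error $\epsilon$. An explicit layer matches this bound. When $1\ll T\ll\kappa$, its error is at most $\exp(-(2-o(1))T^2/\kappa)$, and the constant $2$ is optimal in odd dimension.*

The optimal layer shrinks the features slowly and updates the labels with a step size proportional to $T$. This step is far beyond the stability limit, so the error first grows exponentially. A concavity argument shows that the later loops undo all of this growth.

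For the lower bound, we show that an accurate layer must change small features slowly, since otherwise some large prompt escapes to infinity. Slow features in turn limit the label step size to $O(T)$.

### 1.1 Our Contributions

- We find the optimal loop complexity over all weight matrices (Corollary 4.4). It separates tied from untied linear Transformers exponentially.
- We find the cost of acceleration. If intermediate errors may not exceed $B$, the optimal exponent has order $T\min\{T,\log B\}/\kappa$ (Theorem 4.3). For constant $B$ this is the gradient descent rate.
- We prove a trade-off between distinct layers and loops for rotation-equivariant blocks with any number of heads (Theorem 4.5).
- We find the sharp number of Gaussian examples that one such layer needs. It is about $d(1+\sqrt{8\log(1/\epsilon)}/T)$, which decreases with $T$ (Corollary 6.1).

### 1.2 Roadmap

Section 2 reviews earlier work, and Section 3 defines the task and the model. Section 4 computes the residual of a looped Transformer and states the main results. Section 5 proves the convergence bounds behind them. Section 6 treats Gaussian examples, and Section 7 discusses scope and open problems.

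## 2 RELATED WORK

### 2.1 In-context Learning

Von Oswald et al. [vONR+23] found that trained linear Transformers transform the features while taking gradient steps. They called this update GD++, and our construction is GD++ with constant coefficients.

Vladymyrov et al. [VOSG24] proved that GD++ with layer-dependent coefficients needs $O(\log\kappa+\log\log(1/\epsilon))$ layers. Lutz et al. [LGDS25] recovered a related iteration from trained models. Both analyses rescale the coefficients in every layer.

Momentum gives another route to acceleration. It has been obtained from chain of thought [CC26] and from added connections between loops [CCXD26]. Our model has neither.

### 2.2 Looped Transformer

Looped Transformers can emulate programs [GRS+23], and in experiments they often match untied models [YLNP24, SDL+25]. Their training on linear regression is studied in [GSR+24a, BLP26].

The closest work is [GSR+24b]. For untied layers that leave the features unchanged, it shows that depth $\Theta(\sqrt\kappa)$ is optimal at constant accuracy. For unrestricted layers it proves an $\Omega(\log\kappa)$ lower bound. We borrow its idea of testing a model on rescaled copies of one prompt.

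That paper also observes that the Newton construction of [FCJS24] can be looped, giving $O(\log\kappa)$ loops. This construction uses a richer architecture, with wider tokens and additional layers. Our lower bound shows that some such addition is necessary.

### 2.3 Acceleration by Large Steps

Chebyshev step-size schedules are classical [You53]. For logistic regression, one large constant step can accelerate gradient descent through an unstable phase followed by a stable one [WBTY24, WMB25]. Our construction has the same two phases. Plain gradient descent cannot behave this way on least squares, because the curvature is constant. Here the attention layer reduces the curvature as it runs.

## 3 PRELIMINARY

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $X^+$ for the pseudoinverse, and $\mathbf e$ for the last basis vector of $\mathbb R^{d+1}$. For a polynomial $r$, let $\|r\|_\kappa:=\max_{1/\kappa\le\lambda\le1}|r(\lambda)|$. The letter $C$ denotes a sufficiently large absolute constant, which we do not optimize.

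We often use $\prod_i(1-a_i)\ge1-\sum_ia_i$ for $a_i\in[0,1]$, and $1-a\ge e^{-2a}$ for $a\in[0,1/2]$.

### 3.2 In-context Learning

Fix $n\ge1$, $d\ge2$ and $\kappa>1$.

**Definition 3.1** (In-context task). A prompt consists of $X\in\mathbb R^{n\times d}$, $y\in\mathbb R^n$ and $x_q\in\mathbb R^d$. It is *admissible* if all nonzero eigenvalues of $X^\top X$ lie in $[1/\kappa,1]$. The target is $\langle\theta^*,x_q\rangle$, where $\theta^*:=X^+y$. The input to the model is
$$Z^{(0)}:=\begin{bmatrix}X&y\\x_q^\top&0\end{bmatrix}\in\mathbb R^{(n+1)\times(d+1)}.$$

Chen et al. [CLL+25] state their bound for a dual generation task. We use the regression form, as in [GSR+24a, VOSG24]. Rank-deficient prompts are allowed, and gradient descent has relative error at most $e^{-T/\kappa}$ on the whole class.

The normalization of the spectrum costs nothing. Multiplying $Z^{(0)}$ by $c$ and the matrix $Q$ below by $c^{-2}$ preserves relative errors.

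### 3.3 Linear Looped Transformer

**Definition 3.2** (Linear attention). For $Q,P\in\mathbb R^{(d+1)\times(d+1)}$, let
$$\mathsf{Attn}(Z;Q,P):=(M\circ(ZQZ^\top))ZP,$$
where $\circ$ is the entrywise product and $M_{ij}=\mathbf 1[j\le n]$.

This is the mask of [ACDS23, GSR+24a]. The *query-only mask* of [CLL+25] keeps only its last row, and we treat it in Proposition 4.6.

**Definition 3.3** (Linear looped Transformer). Let
$$Z^{(t+1)}:=Z^{(t)}-\mathsf{Attn}(Z^{(t)};Q,P),\qquad \hat y_t:=-Z^{(t)}_{n+1,d+1}.$$
The error $\mathrm{err}_t\in[0,\infty]$ is the infimum of all $\epsilon$ such that, on every admissible prompt,
$$|\hat y_t-\langle\theta^*,x_q\rangle|\le\epsilon\,\|\theta^*\|\,\|x_q\|.\tag{1}$$

The weights may depend on $n,d,\kappa,T$ and may be arbitrarily large. They are identical in every loop, so there is no loop-dependent step size.

**Definition 3.4** (Isotropic block). An isotropic layer is a map $Z\mapsto Z-\sum_h\mathsf{Attn}(Z;Q_h,P_h)$ with any number of heads, where
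$$Q_h=\operatorname{diag}(\alpha_hI_d,\alpha_h'),\qquad P_h=\operatorname{diag}(\beta_hI_d,\beta_h').$$
Its *coefficients* are $\gamma:=\sum_h\alpha_h\beta_h$ and $\eta:=\sum_h\alpha_h\beta_h'$. An isotropic block is a composition of $m$ such layers, which may differ. For a block, $\hat y_t$ and $\mathrm{err}_t$ refer to $t$ repetitions of the whole block.

These are the weight matrices that commute with all orthogonal maps of the features. They form the diagonal model of [VOSG24].

### 3.4 Linear Regression with GD++

**Definition 3.5** (Residual polynomial). Let $(\gamma_i,\eta_i)_{i\ge0}$ be real and periodic with period $m$. For $\lambda\ge0$, define
$$\lambda_0:=\lambda,\qquad\lambda_{i+1}:=\lambda_i(1-\gamma_i\lambda_i)^2,\qquad r_t(\lambda):=\prod_{i<mt}(1-\eta_i\lambda_i).$$

Gradient descent is the case $\gamma_i=0$. Small eigenvalues drift slowly for any coefficients.

**Fact 3.6.** *If $|\gamma_k|\le\Gamma$ for all $k$, $\lambda>0$ and $100i\Gamma\lambda\le1$, then $1-4i\Gamma\lambda\le\lambda_i/\lambda\le e^{4i\Gamma\lambda}$.*

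*Proof.* By induction, $\lambda_k\le2\lambda$ for $k<i$. Each factor $(1-\gamma_k\lambda_k)^2$ then lies in $[1-4\Gamma\lambda,e^{4\Gamma\lambda}]$. ∎

## 4 RESIDUAL COMPUTATION IN LOOPED TRANSFORMER

We first express the error through low-dimensional recursions. For GD++, this kind of spectral calculation goes back to [VOSG24].

**Lemma 4.1** (Isotropic weights). *An isotropic block with coefficients $(\gamma_i,\eta_i)_{i<m}$ satisfies $\mathrm{err}_t\ge\|r_t\|_\kappa$, with equality if all $\alpha_h'$ vanish. More precisely, if (1) holds for a given $X$ and all $y,x_q$, then $|r_t(\lambda)|\le\epsilon$ at each nonzero eigenvalue $\lambda$ of $X^\top X$.*

*Proof.* Suppose first that all $\alpha_h'$ vanish. One layer performs the simultaneous updates
$$X\leftarrow X-\gamma XX^\top X,\qquad x_q\leftarrow x_q-\gamma X^\top Xx_q,$$
$$y\leftarrow y-\eta XX^\top y,\qquad \hat y\leftarrow\hat y+\eta\,x_q^\top X^\top y.$$
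Take a singular value decomposition $X=\sum_k\sigma_ku_kv_k^\top$ with $\sigma_k>0$. Fix $k$ and put $\lambda=\sigma_k^2$. Layer $i$ multiplies both the coefficient of $u_kv_k^\top$ and $\langle v_k,x_q\rangle$ by $1-\gamma_i\lambda_i$. It multiplies $\langle u_k,y\rangle$ by $1-\eta_i\lambda_i$.

Initially $\langle u_k,y\rangle=\sigma_k\langle v_k,\theta^*\rangle$. In terms of the original prompt, direction $k$ therefore contributes
$$\eta_i\lambda_i\prod_{l<i}(1-\eta_l\lambda_l)\cdot\langle v_k,x_q\rangle\langle v_k,\theta^*\rangle$$
to $\hat y$ in layer $i$. The sum over $i$ telescopes. Since $\theta^*$ lies in the span of the $v_k$,
$$\langle\theta^*,x_q\rangle-\hat y_t=\sum_kr_t(\sigma_k^2)\langle v_k,x_q\rangle\langle v_k,\theta^*\rangle.$$
Cauchy–Schwarz gives the upper bound, and $\theta^*=x_q=v_k$ gives the lower bound.

For general $\alpha_h'$, replace $y$ by $\zeta y$ and let $\zeta\to0$. All label entries are $O(\zeta)$, so the $\alpha_h'$ change the attention scores by $O(\zeta^2)$. Hence $\hat y_t/\zeta$ tends to the prediction computed above, and the lower bound persists. ∎

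General weights can mix features and labels. The next lemma shows that accuracy itself forces a usable structure. Let $Q_0,P_0$ be the upper left $d\times d$ blocks of $Q,P$, and put $a(x):=x^\top Q_0x$.

**Lemma 4.2** (Arbitrary weights). *Suppose $\mathrm{err}_T<1$ for some $T\ge1$. Then $P\mathbf e=\eta\mathbf e$ for some $\eta\in\mathbb R$. Moreover, for every $t$ and every $x_0$ with $1/\kappa\le\|x_0\|^2\le1$,*
$$\mathrm{err}_t\ge\prod_{s<t}|1-\eta\,a(x_s)|,\qquad\text{where }x_{s+1}:=x_s-a(x_s)P_0^\top x_s.\tag{2}$$
*If $P_0$ has a real eigenvalue, then there are coefficients of period one such that $\mathrm{err}_t\ge\|r_t\|_\kappa$ for all $t$.*

*Proof.* Let the first example be the row $z_0=(x_0^\top,\zeta)$, let the other examples be zero, and let the query row be $q_0=(x_0^\top,0)$. The target is $\zeta$, and $\|\theta^*\|\|x_q\|=|\zeta|$. Zero rows remain zero, so
$$z_{s+1}=z_s-(z_sQz_s^\top)z_sP,\qquad q_{s+1}=q_s-(q_sQz_s^\top)z_sP,$$
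$$\hat y_t=\sum_{s<t}(q_sQz_s^\top)(z_sP\mathbf e).\tag{3}$$

At $\zeta=0$, inequality (1) forces $\hat y_T=0$ on an open set of $x_0$. As $\hat y_T$ is a polynomial in $x_0$, it vanishes identically. Its cubic part is $T\,a(x_0)p(x_0)$, where $p(x):=(x^\top,0)P\mathbf e$. Thus $a\equiv0$ or $p\equiv0$.

Suppose $a\equiv0$. Since $d\ge2$, some unit vector $x_0$ has $p(x_0)=0$. At $\zeta=0$ we then have $z_s=q_s=z_0$, so both factors in each term of (3) vanish. Hence $\hat y_T=O(\zeta^2)$, which gives $\mathrm{err}_T\ge1$. This is a contradiction, so $p\equiv0$. Equivalently, $P\mathbf e=\eta\mathbf e$.

It follows that $z_sP\mathbf e=\eta\zeta\prod_{l<s}(1-\eta z_lQz_l^\top)$. As $\zeta\to0$, both $z_s$ and $q_s$ tend to $(x_s^\top,0)$. The sum (3) then telescopes:
$$\lim_{\zeta\to0}\hat y_t/\zeta=1-\prod_{s<t}(1-\eta\,a(x_s)).$$
This proves (2).

Finally, let $P_0^\top v=\beta v$ for a real unit vector $v$. With $x_0=\sqrt\lambda\,v$, the product in (2) equals $|r_t(\lambda)|$ for the coefficients $(\beta a(v),\eta a(v))$. ∎

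We can now state the main results. For $B\in[2,\infty]$, let $\epsilon^*(T,\kappa,B)$ be the infimum of $\mathrm{err}_T$ over all $(Q,P)$ that satisfy $\mathrm{err}_t\le B$ for every $t\le T$. The choice $B=\infty$ imposes no restriction.

**Theorem 4.3** (Main result; formal version of Theorem 1.1).

1. *Let $T\ge2$, $\kappa\ge CT$ and $\tau:=\min\{T,\log_2B\}$. Then*
$$\min\Big\{\frac12,\ \exp\Big(-\frac{CT\tau}{\kappa}\Big)\Big\}\le\epsilon^*(T,\kappa,B)\le\exp\Big(-\frac{T\tau}{48\kappa}\Big).$$
2. *As $T\to\infty$ and $T/\kappa\to0$,*
$$\epsilon^*(T,\kappa,\infty)\le\exp(-(2-o(1))T^2/\kappa).$$
*If $d$ is odd, then also*
$$\epsilon^*(T,\kappa,\infty)\ge\min\{1/2,\ \exp(-(2+o(1))T^2/\kappa)\}.$$

*Proof.* For the upper bound in part 1, use Theorem 5.2(1) with $m=1$ and $K=\max\{1,\lfloor\tau/2\rfloor\}$. Then $\tau/4\le K\le T/2$, $2^{K-1}\le B$ and $\kappa+5T\le6\kappa$. The lower bound is Theorem 5.7.

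The upper bound in part 2 is Theorem 5.2(2). For odd $d$, the matrix $P_0$ has a real eigenvalue, so the lower bound follows from Lemma 4.2 and Theorem 5.8. ∎

**Corollary 4.4** (Number of loops). *Let $e^{-\kappa}\le\epsilon<1/2$ and $\ell:=\log(1/\epsilon)$. The least $T$ for which some $(Q,P)$ has $\mathrm{err}_T\le\epsilon$ is $\Theta(\sqrt{\kappa\ell})$. If $d$ is odd and $\ell/\kappa\to0$, it is $(1+o(1))\sqrt{\kappa\ell/2}$.*

*Proof.* Take $m=1$, $K=\lceil11\sqrt{\kappa\ell}\rceil$ and $T=2K$ in Theorem 5.2(1). Since $\ell\le\kappa$, we have $K^2\ge\ell(\kappa+10K)$, so the error is at most $\epsilon$.

Conversely, suppose $\mathrm{err}_T\le\epsilon$. Theorem 5.7 gives either $\kappa<CT$ or $\ell\le CT^2/\kappa$. Both imply $T=\Omega(\sqrt{\kappa\ell})$. The last claim follows from Theorem 4.3(2). ∎

**Theorem 4.5** (Layers versus loops). *Let $m\ge1$ and $T\ge40$. Let $\kappa^*(m,T)$ be the supremum of those $\kappa$ for which some isotropic block of $m$ layers has $\mathrm{err}_T\le1/2$. Then*
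$$3^{m-1}T^2/8\le\kappa^*(m,T)\le e^{Cm}T^2.$$

*Proof.* With $K=\lfloor T/2\rfloor$ and $\kappa=3^{m-1}T^2/8$, Theorem 5.2(1) gives error at most $e^{-4/5}<1/2$. The second inequality follows from Theorem 5.7 with $B=\infty$. ∎

**Comparison with Previous Works.** Under the query-only mask, the weights $Q=\operatorname{diag}(I_d,0)$ and $P=I_{d+1}$ run gradient descent. No weights do essentially better, so acceleration requires updating the examples.

**Proposition 4.6.** *Under the query-only mask, if $\kappa\ge200$, then every $(Q,P)$ satisfies $\mathrm{err}_T\ge\min\{1/8,e^{-400T/\kappa}\}$.*

*Proof.* Suppose $\epsilon:=\mathrm{err}_T\le1/8$. Fix a unit vector $v$ and put $z=(v^\top,1)$. Use $x_q=v$ and the single nonzero example $\sqrt\lambda\,z$. The target is $1$.

Each loop multiplies the query's attention score by $1-b\lambda$, where $b=zPQz^\top$. So the prediction is $f(\lambda)=c\lambda\sum_{t<T}(1-b\lambda)^t$ for a constant $c$. Any two values of $f$ on $[1/\kappa,1]$ have ratio at most $(1+\epsilon)/(1-\epsilon)<2$.

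If $b\le0$, then $f(1)/f(1/2)\ge2$. If $b\ge100$, then
$$\Big|\frac{f(1)}{f(1/8)}\Big|\ge\frac{(b-1)^T-1}{(b/8)^T+1}>2.$$
Thus $0<b<100$. Put $w=(1-b/\kappa)^T\ge e^{-200T/\kappa}$. Since $(1-2b/\kappa)^T\le w^2$, we have $f(2/\kappa)/f(1/\kappa)\ge1+w$. Hence $w\le2\epsilon/(1-\epsilon)\le\sqrt\epsilon$. ∎

Chebyshev's method is optimal among iterations whose residual is a fixed polynomial of degree $T$ in $X^\top X$. It needs $(1+o(1))\frac12\sqrt\kappa\,\operatorname{arccosh}(1/\epsilon)$ steps. Because $\cosh x<e^{x^2/2}$ for $x>0$, the count $\sqrt{\kappa\ell/2}$ is smaller at every fixed accuracy. There is no contradiction, since a loop also multiplies matrices together.

Untied layers are exponentially faster still [VOSG24]. To see this, take $T$ layers with $\eta_i=(9/4)^i$ and $\gamma_i=\eta_i/3$. Then $\mu_i:=\eta_i\lambda_i$ stays in $[0,1]$ and satisfies
$$1-\mu_{i+1}=(1-\mu_i)^2(1-\mu_i/4).$$
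The error is therefore at most $\exp(-(2^T-1)/\kappa)$. These layers differ only by scalar multiples, so the gap below is caused entirely by tying.

| Model | Depth for error $e^{-\ell}$, with $3\le\ell\le\kappa$ | Source |
|---|---|---|
| Tied, query-only mask | $\Theta(\kappa\ell)$ | gradient descent; Proposition 4.6 |
| Tied, standard mask | $\Theta(\sqrt{\kappa\ell})$ | Corollary 4.4 |
| Untied, standard mask | $O(\log\kappa+\log\ell)$ | [VOSG24] |

## 5 ERROR CONVERGENCE

### 5.1 Acceleration with Constant Weights

The following lemma explains why the unstable phase does no lasting harm.

**Lemma 5.1** (Cancellation). *Let $1\le v_0<v_1<\cdots$ be unbounded, with nonincreasing increments that are at most $D$. Let $K>0$, and let $j$ be the first index with $v_j\ge K$. Then*
$$\prod_{t=0}^{j}\Big|1-\frac K{v_t}\Big|\le\max\Big\{1,\frac{D^2}{4(1+D)}\Big\}.$$

*Proof.* The case $j=0$ is immediate. Otherwise put $h=(v_j-v_0)/j\le D$. Concavity gives $v_t\ge v_0+th$ for $0\le t\le j$. Thus $0<K-v_t\le(j-t)h$ for $t<j$. Also
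$$(K-v_{j-1})(v_j-K)\le(v_j-v_{j-1})^2/4\le h^2/4.$$
Using the first bound for $t\le j-2$ and the second for the last two factors, we obtain
$$\prod_{t=0}^j|K-v_t|\le j!\,h^{j-1}\cdot\frac{h^2}4.$$
On the other hand,
$$\prod_{t=0}^jv_t\ge(1+h)\prod_{t=2}^j(th)=(1+h)\,j!\,h^{j-1}.$$
The quotient is at most $h^2/(4(1+h))$, which increases with $h$. ∎

**Theorem 5.2** (Upper bound). *Consider single-head layers with $Q_i=\operatorname{diag}(I_d,0)$ and $P_i=\operatorname{diag}(\gamma_iI_d,\eta_i)$.*

1. *Let $1\le K\le T$ be integers. Set $\gamma_i=3^i/2$ for $0\le i<m$. Set $\eta_{m-1}=3^{m-1}K$ and all other $\eta_i$ to zero. Then $\mathrm{err}_t\le2^{K-1}$ for every $t$, and*
$$\mathrm{err}_T\le\exp\Big(-\frac{K(T-K)}{3^{1-m}\kappa+5T}\Big).$$
2. *As $T\to\infty$ and $T/\kappa\to0$, one such layer achieves $\mathrm{err}_T\le\exp(-(2-o(1))T^2/\kappa)$.*

*Proof.* By Lemma 4.1, it suffices to bound $|r_t(\lambda)|$ for $\lambda\in[1/\kappa,1]$. In the variable $u=1/\lambda$, a layer with $0<\gamma<u$ acts by $u\mapsto u+\Delta_\gamma(u)$, where
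$$\Delta_\gamma(u)=\frac{u}{(1-\gamma/u)^2}-u=2\gamma+\sum_{k\ge2}(k+1)\gamma^ku^{1-k}.\tag{4}$$
This function decreases in $u$, is at least $2\gamma$, and equals $6\gamma$ at $u=2\gamma$. Moreover $u+\Delta_\gamma(u)\ge27\gamma/4$, because $x(1-x)^2\le4/27$ on $[0,1]$.

*Part 1.* By the last inequality and induction, layer $i$ receives a value $u\ge3^i=2\gamma_i$ in the first loop. Since $u$ only increases, the same holds in later loops. So layer $i$ always adds an amount in $[3^i,3^{i+1}]$, and this amount decreases from one loop to the next.

Let $3^{m-1}v_t$ be the value of $u$ entering the last layer in loop $t=0,1,\ldots$. Then
$$r_T(\lambda)=\prod_{t<T}(1-K/v_t).$$
The increments of $v_t$ are nonincreasing and lie in $[1,9/2]$. Also $1\le v_0\le3^{1-m}\kappa+3/2$. Hence $v_t\ge t+1$ for all $t$, and $v_t\le3^{1-m}\kappa+5T$ for $t<T$.

Apply Lemma 5.1 with $D=9/2$. Here $j\le K-1$, and the factors up to index $j$ have a product of modulus at most $1$. Every later factor lies in $[0,e^{-K/v_t}]$. The factors with $K\le t<T$ give the bound on $\mathrm{err}_T$.

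For the intermediate errors, note that
$$|1-K/v_t|\le\max\Big\{1,\frac{K-1-t}{t+1}\Big\}.$$
Every partial product therefore has modulus at most $\max_s\binom{K-1}{s}\le2^{K-1}$.

*Part 2.* Fix $\gamma\in(0,1)$, and take $\eta=K=2\gamma^2T$. Put $v_t=1/\lambda_t$ and $D=\Delta_\gamma(1)$. If $v_0\ge K$, then
$$|r_T(\lambda)|\le\exp\Big(-\frac{KT}{\kappa+DT}\Big)=\exp\Big(-(2\gamma^2-o(1))\frac{T^2}\kappa\Big).$$

If $v_0<K$, then $j\le\lceil\gamma T\rceil$, because $v_t\ge2\gamma t$. Lemma 5.1 bounds the first $j+1$ factors by a constant depending only on $\gamma$. At least $(1-\gamma)T-2$ factors remain. Each lies in $[0,1-2\gamma^2/(2+D)]$, since $v_t\le(2+D)T$.

In this case $|r_T(\lambda)|\le e^{-\Omega_\gamma(T)}$. This is eventually smaller than the previous bound, as $T^2/\kappa=o(T)$. Letting $\gamma\to1$ slowly finishes the proof. ∎

### 5.2 Accurate Models Move Features Slowly

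We now turn to the lower bound. In this subsection and the next, a *model* is either an isotropic block of $m$ layers, or an arbitrary pair $(Q,P)$ with $m=1$. Put
$$R:=1500m,\qquad\Gamma:=40e^R,\qquad\psi(x):=|x|\cdot\mathbf 1[|x|\le25].$$
For every real $c$,
$$\int_0^\infty\psi(c\mu)\,\frac{d\mu}\mu\le25.\tag{5}$$

**Definition 5.3** (Slow model). A model is *slow* if there is a real $m$-periodic sequence $(\eta_i)$ with the following property. For each $\lambda\in[4/\kappa,1]$, some real sequence $(\lambda_i)$ satisfies

- (a) $\mathrm{err}_t\ge\prod_{i<mt}|1-\eta_i\lambda_i|$ for every $t$;
- (b) $\lambda/5\le\lambda_i\le2\lambda$ whenever $100i\Gamma\lambda\le1$.

We will show that every accurate model is slow. It is not enough to find an orbit that diverges, since one factor $1-\eta_i\lambda_i$ near zero could cancel all the growth. The next two lemmas find orbits that also avoid such factors.

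**Lemma 5.4** (Escape on a line). *In Definition 3.5, suppose $\kappa\ge e^R$ and $\|r_T\|_\kappa\le1/2$. Then $\max_i|\gamma_i|\le\Gamma$.*

*Proof.* Suppose $\max_i|\gamma_i|>\Gamma$. Let $\xi=\log\lambda$ range over $[-R,0]$, and define
$$W_i(\xi):=\sum_{k<i}\big(\psi(\gamma_k\lambda_k)+\psi(\eta_k\lambda_k)\big),\qquad G_i:=\{\xi\in[-R,0]:W_i(\xi)\le1/10\}.$$
Fix $\xi\in G_i$ and $k<i$, and write $x=\gamma_k\lambda_k$. The step is either *small*, meaning $|x|\le1/10$, or *large*, meaning $|x|>25$. We have
$$\frac{\lambda_{k+1}}{\lambda_k}=(1-x)^2,\qquad\frac{d\log\lambda_{k+1}}{d\log\lambda_k}=\frac{1-3x}{1-x}.$$
Both quantities are at least $1-3|x|$ at a small step, and at least $2$ at a large step.

The values $|x|$ at the small steps sum to at most $1/10$. Hence $\lambda_k\ge0.7e^{-R}$ for $k\le i$, and every step with maximal $|\gamma_k|$ is large. Such a step occurs in each period, so
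$$\frac{d\log\lambda_i}{d\xi}\ge0.7\cdot2^{\lfloor i/m\rfloor}\qquad\text{on }G_i.$$

The map $\xi\mapsto\lambda_i$ is also injective on $G_i$. Indeed, each one-step map is strictly increasing on its small range and on its large range, and the first image lies below the second. A change of variables and (5) now give
$$\int_{G_i}\psi(c\lambda_i)\,d\xi\le36\cdot2^{-\lfloor i/m\rfloor}\qquad\text{for every real }c.$$
Taking $c=\gamma_i$ and $c=\eta_i$, and summing over $i$,
$$\int_{-R}^0\sum_{i<mT}\mathbf 1_{G_i}\,(W_{i+1}-W_i)\,d\xi\le144m.$$

Outside $G_{mT}$, the integrand equals the first value of $W_i$ that exceeds $1/10$. So the complement of $G_{mT}$ has measure at most $1440m<R$, and $G_{mT}$ is nonempty.

At a point of $G_{mT}$, each factor of $r_T$ has modulus at least $1-\psi(\eta_i\lambda_i)$. Thus $|r_T|\ge0.9$ there, a contradiction. ∎

If $P_0$ has no real eigenvalue, the features rotate in an invariant plane. We must then keep the orbit away from directions where $a$ is small.

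**Lemma 5.5** (Escape in a plane). *Let $\beta\in\mathbb C$ with $|\beta|=1$. Let $a$ be a real quadratic form on $\mathbb C$ with $(\operatorname{Re}w)^2\le a(w)\le|w|^2$, and consider the recursion $w_{t+1}=w_t(1-\beta a(w_t))$. Let $J\subset[-\pi/3,\pi/3]$ be a closed interval of length $1/10$. For every $\xi\ge100$, $\eta\in\mathbb R$ and $T$, there is $w_0$ such that*
$$\arg w_0\in J,\qquad\log|w_0|^2\in\{\xi,\xi+50\},\qquad\prod_{t<T}|1-\eta\,a(w_t)|>0.9.$$

*Proof.* Write $a_t=a(w_t)$, $\xi_t=\log|w_t|^2$ and $\omega_t=10^{-t-1}$. Fix $\xi_0\ge100$. We regard the argument $\varphi_t$ of $w_t$ as a continuous real function of $\varphi_0$.

We construct closed intervals $J=J_0\supset J_1\supset\cdots$ such that $\varphi_t(J_t)$ has length $\omega_t$ and $|\cos\varphi_t|\ge\omega_t$ on $J_t$. The interval $J_0$ has these properties. Suppose $J_0,\ldots,J_t$ have been built.

*Growth.* On $J_t$ we have $\xi_s+2\log\omega_s\le\log a_s\le\xi_s$ for $s\le t$. Whenever $a_s\ge2$, we also have $a_s/2\le|1-\beta a_s|\le2a_s$, and hence
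$$|\xi_{s+1}-3\xi_s|\le2\log2+4\log(1/\omega_s)\le11(s+1).$$
Now $\sum_{s\ge0}11(s+1)3^{-s-1}=8.25$ and $2\log(1/\omega_s)\le4.7\cdot3^s$. Induction on $s$ gives
$$|\log a_s-3^s\xi_0|\le13\cdot3^s\qquad(s\le t).\tag{6}$$
In particular $a_s\ge\exp(87\cdot3^s)$, which supplies the condition $a_s\ge2$ at each step.

*Angles.* We may take
$$\varphi_{t+1}=\varphi_t+\arg(-\beta)+\arg\big(1-1/(\beta a_t)\big).$$
The last term has modulus at most $2/a_t\le\omega_t/10$. Therefore $\varphi_{t+1}(J_t)$ contains an interval of length $8\omega_{t+1}$.

The set $\{|\cos\varphi|<\omega_{t+1}\}$ meets this interval in at most one subinterval, of length at most $3\omega_{t+1}$. So a closed interval of length $\omega_{t+1}$ avoids that set. By continuity, it is the image of some closed interval $J_{t+1}\subset J_t$. This completes the construction.

*Choice of radius.* The lemma is trivial for $\eta=0$, so put $b=\log(1/|\eta|)$. The sequence $(3^{-t}b)_{t\ge0}$ cannot meet both $[\xi-20,\xi+20]$ and $[\xi+30,\xi+70]$. Otherwise two of its terms would have a ratio strictly between $1$ and $3$.

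We can thus choose $\xi_0\in\{\xi,\xi+50\}$ with $|b-3^t\xi_0|>20\cdot3^t$ for all $t$. Take $\varphi_0\in J_T$. By (6), $|\log(|\eta|a_t)|>7\cdot3^t$ for $t<T$. Each factor $|1-\eta a_t|$ is then at least $1-\exp(-7\cdot3^t)$, and the product exceeds $0.9$. ∎

**Lemma 5.6.** *If $\kappa\ge e^R$, then every model with $\mathrm{err}_T\le1/2$ is slow.*

*Proof.* Suppose the model is isotropic, or $P_0$ has a real eigenvalue. Then Lemma 4.1 or Lemma 4.2 gives property (a) with the sequence of Definition 3.5. Lemma 5.4 and Fact 3.6 give property (b).

Otherwise, $P_0^\top$ has an invariant plane. Identify this plane with $\mathbb C$ by a real-linear map, so that $P_0^\top$ acts as multiplication by a nonreal number $\beta$. The recursion in (2) becomes $w_{t+1}=w_t(1-\beta a(w_t))$.

The form $a$ is definite on this plane, since a nonzero root of $a$ would give $\mathrm{err}_T\ge1$ by (2). Multiplying $a$ by a nonzero real constant, and dividing $\beta$ and $\eta$ by it, does not change (2). So we may assume that $a$ is positive and $|\beta|=1$. After rotating and scaling the coordinate $w$, we have
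$$(\operatorname{Re}w)^2\le a(w)\le|w|^2.$$

The squared norm of the vector $x$ corresponding to $w$ is another positive quadratic form. Hence there are $\nu>0$ and $|\varphi_*|\le\pi/2$ with
$$\nu|w|^2\cos^2(\arg w-\varphi_*)\le\|x\|^2\le\nu|w|^2.$$
Let $J$ be the closed interval of length $1/10$ centered at $\varphi_*/2$. Its points lie within $\pi/3$ of both $0$ and $\varphi_*$. So (2) applies whenever $\arg w_0\in J$ and $\nu|w_0|^2\in[4/\kappa,1]$.

If $1/\nu\ge e^{150}$, apply Lemma 5.5 with $\xi=\log(1/\nu)-50$. Both radii are allowed, since $\kappa\ge4e^{50}$. This gives $\mathrm{err}_T>0.9$, a contradiction. Thus $1/\nu<e^{150}\le\Gamma$.

Given $\lambda\in[4/\kappa,1]$, choose $w_0$ with $\arg w_0\in J$ and $\nu|w_0|^2=\lambda$. Set $\lambda_i=\nu a(w_i)$ and $\eta_i=\eta/\nu$. Then (2) is property (a).

If $100i\Gamma\lambda\le1$, then $i|w_0|^2\le1/100$. By induction, $a(w_s)\le2|w_0|^2$ for $s<i$, and
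$$|w_i/w_0-1|\le e^{2i|w_0|^2}-1<0.03.$$
Therefore $0.47^2|w_0|^2\le a(w_i)\le1.03^2|w_0|^2$, which gives property (b). ∎

### 5.3 Main Lower Bounds

**Theorem 5.7** (Lower bound). *Let $B\in[2,\infty]$, $\tau=\min\{T,\log_2B\}$ and $\kappa\ge e^{Cm}T$. Suppose a model has $\mathrm{err}_T\le1/2$, and $\mathrm{err}_t\le B$ for all $t\le T$. Then*
$$\mathrm{err}_T\ge\exp(-e^{Cm}T\tau/\kappa).$$

*Proof.* The model is slow by Lemma 5.6. Take $(\eta_i)$ from Definition 5.3, and let $E=\max_i|\eta_i|$. We first bound $E$.

Put $s=\lceil\tau\rceil\le\min\{T,2\tau\}$. Either $s=T$ or $B\le2^s$, so in both cases $\mathrm{err}_s<3^s$.

Let $\lambda^*=1/(100ms\Gamma)$. For $C$ large, the interval $[e^{-R}\lambda^*,\lambda^*]$ lies in $[4/\kappa,1]$. Its logarithmic length is $R$. By (5), it contains a point $\lambda$ with
$$\sum_{i<m}\psi(\eta_i\lambda)\le25m/R<1/10.$$
For this $\lambda$, property (b) holds at all $i\le ms$. Consider any one of the first $s$ loops. A factor with $|\eta_i|\lambda>25$ satisfies $|1-\eta_i\lambda_i|\ge4$. The other factors of that loop have a product of at least $1-2/10$.

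If $E\lambda>25$, each of these loops contributes at least $3.2$. Property (a) then gives $\mathrm{err}_s>3^s$, a contradiction. Hence, for an absolute constant $C'$,
$$E\le25e^R/\lambda^*\le e^{C'm}\tau.$$

Now take $\lambda=4/\kappa$. For $C$ large, property (b) holds at all $i\le mT$, and $|\eta_i\lambda_i|\le8E/\kappa\le1/2$. Property (a) gives
$$\mathrm{err}_T\ge(1-8E/\kappa)^{mT}\ge\exp(-16mTE/\kappa).$$
Substituting the bound on $E$ proves the theorem. ∎

For a single layer, pairing early loops with late loops gives the sharp constant.

**Theorem 5.8** (Sharp lower bound). *Let $m=1$. As $T\to\infty$ and $T/\kappa\to0$, uniformly over all real coefficients $(\gamma,\eta)$,*
$$\|r_T\|_\kappa\ge\min\{1/2,\ \exp(-(2+o(1))T^2/\kappa)\}.$$

*Proof.* Assume $\|r_T\|_\kappa\le1/2$. By Lemma 5.4, $|\gamma|\le\Gamma$, which is now an absolute constant. We claim that $\eta\le2T+O(\sqrt T)$.

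If $\gamma\le0$, take $\lambda=1$. Then $\lambda_t\ge1$ for all $t$, so $\eta<2$.

If $\gamma\ge1$, take $\lambda=1/\gamma$. Then $\lambda_t=0$ for $t\ge1$, so $r_T(\lambda)=1-\eta/\gamma$ and $\eta\le2\Gamma$.

If $0<\gamma<1$, take $\lambda=T^{-1/2}$ and put $u_t=1/\lambda_t$. By (4), every increment of $u_t$ is at most $2+O(T^{-1/2})$. Thus
$$U:=\max_{t<T}\,(u_t+u_{T-1-t})\le2T+O(\sqrt T).$$
If $\eta\ge U$, then
$$|r_T(\lambda)|=\prod_{t<T}\frac{\eta-u_t}{u_t}\ge\prod_{t<T}\frac{u_{T-1-t}}{u_t}=1,$$
a contradiction. This proves the claim.

Finally, take $\lambda=1/\kappa$. Fact 3.6 gives $0\le\lambda_t\le(1+o(1))/\kappa$ for $t\le T$. Therefore
$$r_T(1/\kappa)\ge\big(1-(2+o(1))T/\kappa\big)^T=\exp(-(2+o(1))T^2/\kappa).\qquad∎$$

## 6 NUMBER OF EXAMPLES

We return to the question of [CLL+25]: how many examples does a model with $T$ loops need? Let $X$ have independent $\mathcal N(0,1/d)$ entries. Say that a layer *solves* $X$ if (1) holds at $t=T$ for all $y$ and $x_q$.

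We use two classical facts [MP67, BY93]. Suppose $d\to\infty$ and $n/d\to1+\delta$ with $\delta>0$, and let
$$I_\delta:=\big[(\sqrt{1+\delta}-1)^2,\ (\sqrt{1+\delta}+1)^2\big].$$
Almost surely, the extreme eigenvalues of $X^\top X$ converge to the endpoints of $I_\delta$. Its spectral distribution converges almost surely to a density that is positive in the interior of $I_\delta$.

**Corollary 6.1.** *Fix $\epsilon\in(0,1/2)$ and $\rho>0$. Let $T$ be sufficiently large, and put $\delta=\rho\sqrt{8\log(1/\epsilon)}/T$. Let $d\to\infty$ with $n/d\to1+\delta$, and consider isotropic layers whose scalar parameters do not depend on $d$.*

1. *If $\rho>1$, some such layer solves $X$ with probability tending to one.*
2. *If $\rho<1$, every such layer solves $X$ with probability tending to zero.*

*Proof.* As $T\to\infty$, the ratio of the endpoints of $I_\delta$ is $\kappa_\delta=(16+o(1))/\delta^2$. Hence $2T^2/\kappa_\delta\to\rho^2\log(1/\epsilon)$.

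If $\rho>1$, choose an interval with endpoint ratio $\kappa=\rho\kappa_\delta$ whose interior contains $I_\delta$. It contains the spectrum with probability tending to one. After rescaling $Q$, Theorem 5.2(2) gives error at most $\epsilon^{\rho-o(1)}\le\epsilon$.

If $\rho<1$, Theorem 5.8 shows after rescaling that $|r_T|>\epsilon$ at some point of $I_\delta$. By continuity, this holds on an open subinterval. That subinterval contains an eigenvalue with probability tending to one, and Lemma 4.1 applies. ∎

Gradient descent with the best constant step has error $((\kappa-1)/(\kappa+1))^T$. Its corresponding threshold is $\delta\sim\sqrt{8\log(1/\epsilon)/T}$, so it needs $\sqrt T$ times as many examples beyond the first $d$.

## 7 CONCLUSION

A looped linear attention layer is quadratically faster than gradient descent and exponentially slower than untied layers. Its advantage over gradient descent requires both updated examples and large intermediate errors.

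The results concern what the architecture can compute in exact arithmetic, and we make no claim about training dynamics. The lower bounds cover attention-only models with tokens of dimension $d+1$. For arbitrary weights they use rank-one prompts. For isotropic weights, Lemma 4.1 shows that full-rank prompts suffice.

Three problems remain open: the leading constant for arbitrary weights in even dimension, the lower bound for arbitrary weights on full-rank prompts alone, and the optimal rate for wider tokens or non-isotropic blocks.
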